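# Cyclic Equilibria in Turn-Taking Markov Games with Random Rewards: A Threshold at Discount One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinkevich, Greenwald and Littman found that value iteration reaches a short cyclic equilibrium in nearly all of their random Markov games, and asked how long the search and the cycle can be. We study both questions for turn-taking games with fixed, possibly stochastic, transitions and independent uniform rewards in $[0,1]$. If the discount factor $\gamma$ is below $1/2$, the expected number of iterations needed to find an exact cyclic equilibrium is always finite. For every $\gamma>1/2$, we construct a two-player, two-action example with stochastic transitions in which value iteration succeeds with probability one but has infinite expected running time. Even the shortest deterministic cyclic equilibrium of the example has infinite expected length. Both results come from a sharp exponent: when $\gamma<1/2$, and for any $\gamma$ when actions affect transitions weakly enough, the worst tail exponent of the running time is $\log_2(1/\gamma)$.

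## 1 Introduction

In discounted zero-sum Markov games, value iteration is a contraction (Shapley, 1953). In general-sum games it need not converge (Kearns et al., 2000), and stationary equilibria are PPAD-hard to approximate even when the players take turns (Daskalakis et al., 2022; Jin et al., 2022).

Zinkevich et al. (2005) proposed reading a *cyclic equilibrium* off the iterates. They proved that this works in a class of two-state games. In their experiments on turn-taking games with random rewards and $\gamma=3/4$, it produced a cycle of length at most 100 in 99.99% of the trials. They left open how many iterations are needed and how long the cycle is. Their experiments suggest an average-case answer: long cycles may require such delicate rewards that they contribute little in expectation.

We determine how far such an answer can go. We fix the transitions of a turn-taking game and draw the rewards at random. Our main result is that, for every $\alpha>\log_2(1/\gamma)$, there are stochastic transitions for which, with probability at least $cL^{-\alpha}$, *every* deterministic cyclic equilibrium has length at least $L$. At $\gamma=3/4$ one can take $\alpha=0.42$, so the expected length is infinite. Changing the initial values, the equilibrium-selection rule or the method of detecting cycles does not help.

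We also prove a matching positive result. If $\gamma<1/2$, or if actions affect transitions weakly enough, all moments of the running time of order below $\log_2(1/\gamma)$ are finite. This exponent does not depend on the number of states, actions or players.

The closest earlier work concerns piecewise contractions, of which turn-taking value iteration is an instance. Generic convergence to cycles is known for families in the plane (Bruin & Deane, 2009), on the interval (Nogueira et al., 2014), and in higher dimensions under injectivity assumptions (Gaivão & Pires, 2024; Jain & Liverani, 2024). Exceptional maps can have positive entropy (Kruglikov & Rypdal, 2006). The higher-dimensional genericity theorems are qualitative and do not estimate the distribution of the period. Random rewards also appear in the smoothed analysis of decision processes and zero-sum games (Christ & Yannakakis, 2023; Loff & Skomra, 2026). There the issue is growth with the size of the game, whereas our expectations diverge at a fixed size.

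## 2 A Lower Bound for Random Rewards

This section sets up the model and states the negative results. Section 3 states the positive result, and Section 4 explains the exponent. The proofs are in the appendices.

### 2.1 Preliminary Definitions

**Definition 1** *A **turn-taking form** consists of a finite set of states $S$, a set of $n$ players, an owner and a finite set of actions for each state, a transition distribution $P(s,a)$ on $S$ for each state-action pair, and a discount factor $\gamma\in(0,1)$.*

Write $\mathbf A$ for the set of state-action pairs. A reward function $R:\mathbf A\to\mathbf R^n$ makes the form into a Markov game. All probabilities below refer to drawing the numbers $R_i(s,a)$ independently and uniformly from $[0,1]$. Put
$$H=\frac1{1-\gamma},\qquad \mathcal V=[0,H]^{n|S|},\qquad \alpha^*=\log_2\frac1\gamma .$$
Vectors carry the maximum norm, and linear functionals carry its dual.

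Fix $V^0\in\mathcal V$ before the rewards are drawn. **Value iteration** computes
$$Q^t=R+\gamma PV^{t-1},\qquad V^t(s)=\sum_a\pi^t(s)(a)\,Q^t(s,a),\tag{1}$$
where a selection rule chooses a distribution $\pi^t(s)$ on the actions that maximize the owner's coordinate of $Q^t(s,\cdot)$.

A **cyclic policy** of length $k$ repeats $k$ stationary policies forever. If its stages are numbered backwards, its values are the $k$-periodic solution of (1) on $t\in\mathbf Z$. It is an **$\epsilon$-cyclic equilibrium** if $V_i^t(s)\ge\max_aQ_i^t(s,a)-\epsilon$ for every $t$ and $s$, where $i$ owns $s$. The case $\epsilon=0$ is a **cyclic equilibrium**. We test only one-stage deviations, so our lower bounds also hold if all deviations are tested.

The procedure **GetCycle** of Zinkevich et al. (2005) runs $T$ iterations, picks $k\in\{1,\dots,\lceil T/2\rceil\}$ minimizing $\|V^T-V^{T-k}\|$, and returns the cycle $\pi^T,\dots,\pi^{T-k+1}$. We study two random variables:

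- $\tau_\epsilon$ is the least $T\ge2$ for which GetCycle returns an $\epsilon$-cyclic equilibrium.
- $\kappa_\epsilon$ is the least length of a deterministic $\epsilon$-cyclic equilibrium.

Each is infinite if no such number exists.

**Definition 2** *Let $\chi\in[0,1]$ be the largest total variation distance between $P(s,a)$ and $P(s,a')$, over all states $s$ and actions $a,a'$ at $s$. A form is **mild** if $\gamma(1+\chi)<1$.*

Every form with $\gamma<1/2$ is mild.

**Lemma 1** *In a mild form, value iteration almost surely meets no ties. Hence, almost surely, its policies are deterministic and independent of the selection rule, and $\tau_\epsilon\ge\kappa_\epsilon$ for all $\epsilon\ge0$.*

### 2.2 A Negative Result for Expected Cycle Length

**Theorem 1** *For every $\gamma\in(0,1)$ and $\alpha>\log_2(1/\gamma)$, there are a constant $c>0$ and a mild two-player form, with discount factor $\gamma$ and at most two actions per state, such that*
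$$\Pr(\tau_0\ge L)\ \ge\ \Pr(\kappa_0\ge L)\ \ge\ cL^{-\alpha}\qquad\text{for all }L\ge1 .$$

A single form serves for all $L$. The restriction to deterministic policies in $\kappa_0$ is necessary, because a randomized stationary equilibrium always exists. By Lemma 1, value iteration almost surely never returns a randomized policy.

Approximation does not remove the difficulty.

**Theorem 2** *For every $\gamma\in(1/2,1)$ and $\beta>0$, there are a constant $c>0$ and a form of the same kind such that*
$$\mathbf E\,\tau_\epsilon\ \ge\ \mathbf E\,\kappa_\epsilon\ \ge\ c\,\epsilon^{-\beta}\qquad\text{for all }\epsilon\in(0,1).$$

By comparison, $O(\log(1/\epsilon))$ iterations suffice in a zero-sum game at a fixed discount factor.

## 3 A Matching Convergence Result

The exponent in Theorem 1 cannot be lowered.

**Theorem 3** *In every mild turn-taking form, with any number of players and actions, $\mathbf E\,\tau_0^{\alpha}<\infty$ for all $0<\alpha<\log_2(1/\gamma)$.*

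The returned cycle is no longer than the run, so its length satisfies the same bound. Since $\log_2(1/\gamma)$ crosses 1 at $\gamma=1/2$, Theorems 1 and 3 give a threshold.

**Corollary 1** *If $\gamma<1/2$, then $\mathbf E\,\tau_0$ and $\mathbf E\,\kappa_0$ are finite in every turn-taking form. If $\gamma>1/2$, there is a two-player form with at most two actions per state in which $\tau_0<\infty$ almost surely, but $\mathbf E\,\tau_0=\mathbf E\,\kappa_0=\infty$.*

## 4 The Source of the Exponent

This section is an informal guide to the proofs.

A choice made $L$ iterations ago leaves a trace of size at most about $\gamma^L$ in the values. A state can detect such traces at every iteration if its actions are balanced to within $\gamma^L$. Random rewards provide that balance with probability about $\gamma^L$. The owner is then nearly indifferent, but the owner's choice can change the other player's value by a constant. A faint bit is thereby restored to full strength.

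Such a state restores one bit per iteration, and each bit lasts $L$ iterations. It can therefore maintain $L$ bits, which suffice to count to $2^L$. The probability $\gamma^L$ equals $(2^L)^{-\alpha^*}$.

Appendix B builds this counter. Routing the bits requires further balanced states, and each one lowers the probability. We share the routing among many interleaved counters, so that its effect on the exponent vanishes. The counters need no initialization, which is why the bound covers every deterministic cyclic equilibrium.

Appendix C shows that a mild form cannot do better. If $k$ independent comparisons are frequently close to a tie together, we can eliminate the value function from them. This leaves $k$ independent near-relations among the rewards alone, all taken from a fixed finite list.

Several ingredients are borrowed. Simulating gates by turn-taking states is familiar from Daskalakis et al. (2022) and Jin et al. (2022). We store bits in a Cantor set as Siegelmann and Sontag (1995) do, and read them by the folding used in Gray-code analog-to-digital converters. Rewards are normalized by potential shaping (Ng et al., 1999). Lemma 8 is a quantitative version of the itinerary-counting and transversality argument found in Gaivão and Pires (2024).

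## 5 Conclusion

With random rewards, value iteration can be certain to find a cyclic equilibrium and still take infinitely long on average. For turn-taking games this is possible at every discount factor above $1/2$ and impossible at every discount factor below it.

Our examples are large, and their constants $c$ are tiny. They use stochastic transitions and continuous rewards, while the experiments of Zinkevich et al. (2005) used small deterministic games with integer rewards. Our results therefore limit what can be extrapolated from those experiments, without contradicting them. We have not determined the worst tail for deterministic transitions or for forms that are not mild, nor whether the expectation can be infinite at $\gamma=1/2$.

## A Proof of Lemma 1

A **word** $w$ is a finite sequence of deterministic stationary policies. Let $F_w(R,V)$ be the value function obtained from $V$ by applying (1) with these policies in order. It is linear in $(R,V)$.

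A **comparison** is a triple $e=(s,a,a')$ with $a\ne a'$. Its **gap** $g_{w,e}(R,V)$ is the owner's coordinate of $Q(s,a)-Q(s,a')$, where $Q=R+\gamma PF_w(R,V)$. Write
$$g_{w,e}(R,V)=\varphi_{w,e}(R)+\psi_{w,e}(V)$$
with $\varphi_{w,e}$ and $\psi_{w,e}$ linear. Then
$$\|\varphi_{w,e}\|\le2H,\qquad\|\psi_{w,e}\|\le2\gamma^{|w|},\qquad|\psi_{w,e}(V)|\le H\gamma^{|w|}\ \text{ for }V\in\mathcal V.\tag{2}$$

A set of comparisons is a **star** if its members at any one state share their second action. Put $\xi=\gamma\chi H$. Mildness says that $\xi<1$.

**Lemma 2** *In a mild form, for every word $w$, nonempty star $E$ and real numbers $(y_e)_{e\in E}$,*
$$\Big\|\sum_{e\in E}y_e\varphi_{w,e}\Big\|\ \ge\ (1-\xi)\max_e|y_e| .$$

**Proof:** Let $e_0=(s,a,a')$ attain the maximum, and put $r=1/(1-\xi)$. Let $I$ be the reward function that pays every player 1 at $(s,a)$ and 0 elsewhere. Given $R$ with entries in $[0,r]$, form $I-\gamma PF_w(R,0)$ and subtract, for each state and player, the minimum over actions.

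The entries of $F_w(R,0)$ lie in $[0,Hr]$, so the result has entries in $[0,1+\xi r]=[0,r]$. By Brouwer's theorem this continuous map has a fixed point $R$. At that point, $R+\gamma PF_w(R,0)$ has the same within-state differences as $I$. Thus $\varphi_{w,e_0}(R)=1$, and $\varphi_{w,e}(R)=0$ for the other $e\in E$. Since $\|R\|\le r$, the bound follows. ∎

**Proof (of Lemma 1):** By Lemma 2, each of the countably many affine functions $R\mapsto g_{w,e}(R,V^0)$ is nonconstant. Almost surely none of them vanishes. By induction, every $\pi^t$ is then uniquely determined and deterministic. GetCycle therefore returns a deterministic cycle of length at most $T$. ∎

## B Proofs of Theorems 1 and 2

There are two players. Each state has action 0, and some states also have action 1. A reward function is **normalized** if action 0 always pays zero to both players. Given $R$, let $\Phi$ be the value function of always playing 0, and set
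$$\widetilde R(s,a)=8\big(R(s,a)+\gamma P(s,a)\Phi-\Phi(s)\big).$$

**Lemma 3** *The function $\widetilde R$ is normalized, and its $\delta$-cyclic equilibria are the $(\delta/8)$-cyclic equilibria of $R$. There is $c>0$, depending only on the form, such that $\Pr(\widetilde R\in\mathcal B)\ge c\,\mathrm{vol}(\mathcal B)$ for every box $\mathcal B$ of normalized rewards with entries in $[-2,2]$.*

**Proof:** Normalization is the equation defining $\Phi$. The transformation replaces the Q values of any cyclic policy by $8(Q(s,a)-\Phi(s))$, which gives the statement about equilibria.

Condition on the rewards for action 0, which determine $\Phi$. With positive probability they are all within $(1-\gamma)/8$ of $1/2$. Then $\Phi$ is within $1/8$ of $H/2$, so $\gamma P\Phi-\Phi$ is within $1/4$ of $-1/2$. The action-1 entries of $\widetilde R$ are therefore uniform on a cube of side 8 that contains $\mathcal B$. ∎

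### B.1 Circuits

Put $\rho=\gamma^2(1-\gamma)/10^4$. A **circuit** has finitely many bit variables and real variables, each indexed by $t\in\mathbf Z$. A **test** $Y_t$ is a Boolean function of finitely many bits, taken at fixed delays of at least 6. An **input** is an expression in the real variables of the form
$$\ell_t=\sum_jc_jx^j_{t-d_j},\qquad d_j\ge1,\quad c_j\ge0,\quad\sum_jc_j\gamma^{-d_j}\le3\rho/\gamma.\tag{3}$$
In particular, $\sum_jc_j\le3\rho$. Each variable is defined by one of four gates:

1. A **logic gate** sets $b_t=Y_t$.
2. A **sum** sets $x_t=\ell_t$.
3. A **switch** sets $x_t=Y_t\cdot(a+\ell_t)$.
4. A **comparator** sets $x_t=\max(a+\ell_t,\ell'_t)$ and also produces a bit $b_t$.

Each switch and comparator has its own **constant** $a\in[0,2\rho]$. A **$\delta$-run** is a periodic nonnegative solution in which each comparator's bit is 1 whenever $a+\ell_t>\ell'_t+3\delta$, and 0 whenever $a+\ell_t<\ell'_t-3\delta$.

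**Lemma 4** *For every circuit there are a mild form and a number $\delta_0>0$, both independent of the constants, with the following property. Each constant corresponds to its own entry of the normalized reward function, and each remaining action-1 entry has a fixed nominal value in $[-1,1]$. Suppose that $0<\delta\le\delta_0$, that the former entries are within $\delta$ of the constants, and that the latter are within $\delta_0$ of their nominal values. Then every deterministic $\delta$-cyclic equilibrium of length $k$ yields a $\delta$-run with period $k$.*

**Proof:** Include an absorbing single-action sink, which has value zero. We say that an action **carries** $\sum_jc_jV^{t-d_j}(s_j)$ if it has the following transitions. With probability $c_j\gamma^{-d_j}$ it moves to $s_j$ through a chain of $d_j-1$ single-action states. With the remaining probability it moves to the sink. Its Q value is then its reward plus the carried expression.

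At every two-action state below, both actions lead directly to the sink with probability at least $1-(1-\gamma)/100$. Hence $\chi\le(1-\gamma)/100$, and the form is mild. All rewards are at most 2 in absolute value. The largest absolute value $v$ under a cyclic policy therefore satisfies $v\le\max(\gamma v,\,2+v/100)$, so $v\le3$.

*Threshold states.* A two-action state **shows** its action if the nonowner's nominal reward for action 1 is 1. Its **error** is the largest difference between the nonowner's value there and the action played.

Suppose states $s_j$ show their actions to player $i$, with errors summing to at most $1/4$. Choose signs $\varepsilon_j$, delays $d_j\ge1$ and a half-integer $\theta$. Create a state owned by $i$ as follows:

- Action 1 carries $c\sum_{\varepsilon_j=1}V^{t-d_j}(s_j)$. It nominally pays $-c\theta$ to the owner and 1 to the other player.
- Action 0 carries $c\sum_{\varepsilon_j=-1}V^{t-d_j}(s_j)$.

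The owner's advantage from action 1 is within $c/4+\delta_0$ of $c\big(\sum_j\varepsilon_j\pi^{t-d_j}(s_j)-\theta\big)$. If $\delta_0\le c/10$, a deterministic $\delta$-cyclic equilibrium must play 1 exactly when this quantity is positive.

Let $m$ bound the number of inputs of the finitely many threshold states used below. Each has error at most $\delta_0+3cm$. Choose $c$, and then $\delta_0\le\min(c/10,\rho)$, so small that this error is at most $1/(4m)$ and the stated bounds on transitions and nominal rewards hold.

*Logic gates.* Each bit of the circuit will be the action at a state of Player 1, shown with error at most $1/4$. Any Boolean function of such bits, with delays at least 4, is computed by four layers of threshold states owned by Players 2, 1, 2, 1. The first two layers copy single bits, which reduces their errors to $1/(4m)$. The last two compute a disjunctive normal form. Any extra delay is placed in the first layer.

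*Sums and comparators.* Each real variable is represented by Player 1's value at a state. A sum is a single-action state carrying $\ell_t$. A comparator is a state of Player 1 whose action 0 carries $\ell'_t$, and whose action 1 carries $\ell_t$ and pays approximately $(a,1)$. Its error is at most $\delta_0+9\rho<1/4$.

*Switches.* Compute $1-Y_t$ at time $t-2$. Copy it at time $t-1$ to a threshold state $z$ of Player 2, modified so that action 1 nominally pays Player 1 the amount $-1$. Action 0 at $z$ carries nothing. Thus $V_1^{t-1}(z)$ is exactly 0 if $Y_t=1$, and is at most $-3/4$ if $Y_t=0$.

The switch is a state of Player 1. Its action 0 goes to the sink. Its action 1 pays approximately $(a,0)$ and carries $\ell_t+20\rho V^{t-1}(z)$. This action avoids the sink with probability at most $23\rho/\gamma<(1-\gamma)/100$. If $Y_t=0$, its Q value is at most $2\rho+\delta+9\rho-15\rho<-\delta$, so the state has value 0. If $Y_t=1$, the state $z$ contributes nothing.

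*Accuracy.* Take the bits from the given equilibrium. With these bits fixed, the real equations define a $3\rho$-contraction on $k$-periodic sequences that preserves nonnegativity. Let $x\ge0$ be its fixed point. This remains a solution if each switch equation is replaced by $x_t=Y_t\max(0,a+\ell_t)$, and the modified system is also a $3\rho$-contraction.

Player 1's actual values satisfy the modified equations to within $2\delta$: one $\delta$ comes from the reward, and one from the equilibrium condition. They are therefore within $2\delta/(1-3\rho)\le3\delta$ of $x$. A comparator's actual advantage is then within $\delta+18\rho\delta\le2\delta$ of $a+\ell_t-\ell_t'$ evaluated at $x$. If the latter exceeds $3\delta$ in absolute value, the action is forced. ∎

### B.2 The counter

Let $K\ge4$ be a power of two, and set
$$M=K^2,\qquad D=M-1,\qquad\lambda=\rho\gamma^M/M.$$
Note that $\rho^D\le\lambda$. The gates depend only on $K$ and $\gamma$. The constants also depend on an integer $W\ge4$. Put
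$$B=DW,\qquad\delta=\tfrac14(\lambda^K\rho^{3M})^W,\qquad\zeta=\frac{\rho^{MW}}{16M},\qquad u_*=\tfrac\rho2\lambda^{(K-1)W-2}.$$
Let $a_1,\dots,a_D$ be any numbers with $|a_i-\rho^{M-i}|\le\zeta$.

**Labels.** A logic gate sets $c_t=1-c_{t-M/2}$. Write $J_t=\sum_{j=0}^{M/2-1}2^jc_{t-M-j}$.

**Timer.** A switch sets $v_t=\rho e_{t-M+1}$, and a sum sets $h_t=\lambda h_{t-M}+\rho v_{t-1}$. The bit $e_t$ comes from a comparator with constant $3\rho^2\lambda^{W-1}$, with $\ell_t=0$, and with $\ell'_t=\lambda h_{t-M}+\rho v_{t-1}$. Write $\sigma_t=e_{t-M}$ and $\omega_t=e_{t-4M}$.

**Writer and storage.** With output bits $o^i$ defined below,
$$g^0_t=(1-\omega_t)\rho^Dg^0_{t-M}+\sum_{i=1}^Da_io^i_{t-M},$$
$$g^j_t=(1-\omega_t)\lambda g^j_{t-M}+\omega_t\lambda g^{j-1}_{t-M}\qquad(1\le j\le K-1).$$

**Reader.** Its entrance is
$$(p^0_t,q^0_t,u^0_t)=(1-\sigma_t)\,\rho\,(p^D_{t-1},q^D_{t-1},u^D_{t-1})+\sigma_t\Big(\lambda g^{K-1}_{t-M},\ \frac{u_*}{1-\rho},\ u_*\Big).$$
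For $1\le i\le D$,
$$p^i_t=\max(\rho p^{i-1}_{t-1},\rho q^{i-1}_{t-1}),\qquad q^i_t=\frac\rho2\big(p^{i-1}_{t-1}+q^{i-1}_{t-1}+u^{i-1}_{t-1}\big),\qquad u^i_t=\frac{\rho^2}2u^{i-1}_{t-1}.$$
The comparator defining $p^i$ has constant 0 and produces a bit $b^i$.

Here $g^0$ abbreviates the total of $M$ switches. Each of $g^1,\dots,g^{K-1},p^0,q^0,u^0$ abbreviates the total of two switches. After these abbreviations are expanded, all inputs satisfy (3).

**Controller.** A block of logic gates stores a phase in $\{0,\dots,2K-1\}$, a sign, a carry in $\{0,\dots,2^{M/2}\}$, and the bits $o^1,\dots,o^D$. Its content at time $t$ is obtained from its content at time $t-M$ by the following steps. Unused binary codes are read as some fixed valid content.

1. If $\sigma_{t-2M}=1$, advance the phase modulo $2K$ and set the sign to $+1$. If this makes the phase 0, replace the carry by 1 if it was zero, and by $1+J_t$ otherwise.
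2. For $i=1,\dots,D$ in order, multiply the sign by $2b^i_{t-2M+i}-1$. The **decoded bit** is 1 if the sign is now positive, and 0 otherwise.
   - If the phase is below $K$, add the decoded bit to the carry. Output the parity of the total as $o^i_t$, and keep half of the total, rounded down, as the carry.
   - Otherwise, output the decoded bit and leave the carry alone.

Fix a $\delta$-run. A **track** is a residue class of times modulo $M$.

**Lemma 5** *The times of each track can be written $t_m=t_0+mM$ so that $\sigma_{t_m}=1$ exactly when $W$ divides $m$. For $\nu\in\mathbf Z$, let epoch $\nu$ consist of the controller updates at the times $t_{m+2}$ with $\nu W\le m<(\nu+1)W$. Then the $B$ bits decoded in epoch $\nu+K$ are the $B$ bits output in epoch $\nu$, in reverse order.*

**Proof:** *Timing.* We have $h_t=\lambda h_{t-M}+\rho^2e_{t-M}$, so $0\le h_t\le\rho^2/(1-\lambda)$. If $e$ vanished on a whole track, periodicity would give $h=0$ there, which forces $e=1$. So $e_t=1$ at some time $t$ of the track.

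Up to and including the next such time, $h_{t+jM}$ lies in $[\rho^2\lambda^{j-1},2\rho^2\lambda^{j-1}]$. This is at least $4\rho^2\lambda^{W-1}$ for $1\le j<W$, and at most $2\rho^2\lambda^{W-1}$ for $j=W$. Since $\rho^2\lambda^{W-1}>3\delta$, the next such time is $t+WM$. This gives the required numbering. Moreover, $\omega_{t_m}=1$ exactly when $m\equiv3\pmod W$.

*Writing.* List the outputs of epoch $\nu$ in reverse order as $d_1,\dots,d_B$. They enter $g^0$ at the indices $m=\nu W+3,\dots,(\nu+1)W+2$. At the first of these indices the old content is erased. At the last, $g^0$ holds a number $y$ with
$$\Big|y-\sum_{j=1}^Bd_j\rho^j\Big|\le\frac{D\zeta}{1-\rho^D}\le2M\zeta .$$

*Storage.* This number is multiplied by $\lambda$ at each later index. It occupies $g^j$ from index $(\nu+j)W+3$ through index $(\nu+j+1)W+2$. As $W\ge4$, it is in $g^{K-1}$ at index $(\nu+K)W-1$. At index $(\nu+K)W$ the reader therefore loads
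$$(p,q,u)=u_*\Big(\frac{2y}\rho,\ \frac1{1-\rho},\ 1\Big).$$

*Reading.* Before the next load on this track, the triple passes through the $D$ reader stages $W$ times. Let $r_j$ be the ratio $(p-q)/u$ on arrival at the $j$th of these $B$ stages. Passing through the entrance preserves the ratio, and the stage equations give
$$r_{j+1}=(|r_j|-1)/\rho.\tag{4}$$

Put $s_0=1$, put $s_j=2d_j-1$ for $1\le j\le B$, and put $s_j=-1$ for $j>B$. Define
$$\bar r_j=s_{j-1}\sum_{l\ge j}s_l\rho^{l-j}.$$
This number has sign $s_{j-1}s_j$ and absolute value at least $3/4$, and the sequence $\bar r_j$ satisfies (4). Also $|r_1-\bar r_1|\le4M\zeta/\rho$. The map in (4) is $(1/\rho)$-Lipschitz, so $|r_j-\bar r_j|\le4M\zeta\rho^{-B}\le1/4$ for $j\le B$. Hence $r_j$ has sign $s_{j-1}s_j$, and $|r_j|\ge1/2$.

The two arguments of the comparator at that stage differ by
$$\rho u|r_j|\ \ge\ \frac\rho2\,u_*\Big(\frac{\rho^2}2\Big)^{B-1}\rho^{W-1}\ \ge\ \lambda^{KW}\rho^{3MW}=4\delta .$$
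Its bit therefore reports the sign of $r_j$. The controller's running product of these signs is $s_j$, so it decodes $d_j$. ∎

**Lemma 6** *Every period $k$ of a $\delta$-run satisfies $k\ge2^{KMB-M^3}$.*

**Proof:** The least period of $c$ divides $M$ but not $M/2$. Since $M$ is a power of two, it equals $M$. Any $M/2$ consecutive values determine $c$. Thus $J_t$ is constant on each track, and the $M$ tracks have distinct labels $J<2^{M/2}$.

Fix a track with label $J$. A **round** consists of $2K$ successive epochs with phases $0,\dots,2K-1$. Let $X$ be the $KB$-bit integer decoded in the first half of a round, least significant bit first. Let $f\in\{0,1\}$ be the carry left by the preceding round.

The first half of the round outputs $X+1+Jf$ modulo $2^{KB}$. The second half copies what it reads. By Lemma 5, each block of $B$ bits is reversed twice before the next round reads it. The next round therefore has
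$$X'=(X+1+Jf)\bmod2^{KB},\qquad f'=\big\lfloor(X+1+Jf)/2^{KB}\big\rfloor .$$

A periodic orbit of this map must overflow at some step. Just after an overflow, $X\le J$. The next step does not overflow, because $2J+1<2^{KB}$. From then on $X$ increases by one until $(X,f)=(0,1)$. So the only periodic orbit is
$$(0,1),\ (J+1,0),\ (J+2,0),\ \dots,\ (2^{KB}-1,0),$$
which has length $2^{KB}-J$.

A time shift by $2KWMk$ preserves the run and advances $k$ rounds. Hence $2^{KB}-J$ divides $k$, for each of the $M$ labels. These divisors $n_1,\dots,n_M$ are at least $2^{KB-1}$. They are distinct and differ by less than $2^{M/2}$, so their pairwise greatest common divisors are below $2^{M/2}$. Consequently,
$$k\ \ge\ \mathrm{lcm}(n_1,\dots,n_M)\ \ge\ \frac{\prod_in_i}{\prod_{i<j}\gcd(n_i,n_j)}\ \ge\ 2^{KMB-M^3}.\qquad∎$$

### B.3 The probability of a long cycle

Apply Lemma 4 to the counter. The resulting form does not depend on $W$, and $\delta\le\delta_0$ for all large $W$. Below, $c$ denotes positive constants that may depend on $K$ and $\gamma$ but not on $W$.

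Apart from $a_1,\dots,a_D$, the circuit has $M+2K+6$ constants: two in the timer, one in the writer, $2K-2$ in storage, and $6+D$ in the reader. Consider the box of normalized rewards in which:

- the entries for these constants are within $\delta$ of their prescribed values;
- the entry for $a_i$ is within $\zeta$ of $\rho^{M-i}$;
- all other action-1 entries are within $\delta_0$ of their nominal values.

Its volume is $c\,\delta^{M+2K+6}\zeta^D$. At each point of the box, take $a_i$ to be the corresponding entry itself. Lemmas 4 and 6 then apply. Define
$$Z=\log_2\frac1{\lambda^K\rho^{3M}},\qquad A=(M+2K+6)Z+M^2\log_2\frac1\rho,\qquad G=KMD .$$
Then $\delta=2^{-ZW}/4$, and Lemma 3 gives, for all large $W$,
$$\Pr\big(\kappa_{\delta/8}\ge2^{GW-M^3}\big)\ \ge\ c\,2^{-AW}.\tag{5}$$

We have $Z=KM\alpha^*+K\log_2(M/\rho)+3M\log_2(1/\rho)$ and $M=K^2$. So, as $K\to\infty$ with $\gamma$ fixed,
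$$Z=(\alpha^*+o(1))K^3,\qquad A=(\alpha^*+o(1))K^5,\qquad G=(1+o(1))K^5.\tag{6}$$

**Proof (of Theorem 1):** By (6), we can fix $K$ with $A/G\le\alpha$. For large $L$, take the least $W$ with $2^{GW-M^3}\ge L$. Since $\kappa_0\ge\kappa_{\delta/8}$, inequality (5) gives $\Pr(\kappa_0\ge L)\ge cL^{-A/G}\ge cL^{-\alpha}$. Decreasing $c$ covers the remaining $L$. Lemma 1 transfers the bound to $\tau_0$. ∎

**Proof (of Theorem 2):** Here $\alpha^*<1$, so (6) shows that $(G-A)/Z\to\infty$. Fix $K$ with $(G-A)/Z\ge\beta$. For small $\epsilon$, take the largest $W$ with $\delta/8\ge\epsilon$. Then $2^{ZW}\ge c/\epsilon$, and (5) gives
$$\mathbf E\,\kappa_\epsilon\ \ge\ c\,2^{(G-A)W}\ \ge\ c\,\epsilon^{-\beta}.$$
The remaining $\epsilon$ are covered by $\kappa_\epsilon\ge1$. Lemma 1 transfers the bound to $\tau_\epsilon$. ∎

## C Proof of Theorem 3

Fix a mild form and use the notation of Appendix A. Rewards lie in $[0,1]^d$, where $d=n|\mathbf A|$. Constants $C$ may change from line to line, but never depend on $R$, $L$ or $m$.

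An **itinerary** of $R$ is a word that value iteration can generate from some $V\in\mathcal V$, with any deterministic choices at ties. Since the updates preserve $\mathcal V$, each block of consecutive policies in an itinerary is again an itinerary.

For $m\in\{0,1,\dots,\infty\}$, put $b_t=3H\gamma^{\min(t,m)}$. An action is **plausible** after a word $w$ if its owner's coordinate of $R+\gamma PF_w(R,0)$ is within $b_{|w|}$ of the best at that state. A word is **$(R,m)$-plausible** if each of its policies uses only actions that are plausible after the preceding prefix. By (2),
$$\text{if }\|R'-R\|\le\gamma^m,\text{ then every itinerary of }R'\text{ is }(R,m)\text{-plausible.}\tag{7}$$

**Lemma 7** *For each $\eta>0$ there are a constant $C$ and a finite set $\mathcal F$ of nonzero linear functionals of the rewards with the following property. Put*
$$k_j(R)=\dim\operatorname{span}\{\ell\in\mathcal F:|\ell(R)|\le\gamma^j\}.$$
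*For all $R$, $m$ and $L$, the number of $(R,m)$-plausible words of length $L$ is at most*
$$C\,2^{\eta L+\sum_{t<L}k_{\min(t,m)}(R)}.$$

**Proof:** *Choice of $\mathcal F$.* Put $\nu=n|S|$ and $\iota=(1-\xi)/(4H|\mathbf A|)$. We choose integers
$$0=j_0\le j_0'<j_1\le j_1'<\dots<j_{\nu+1}=J.$$
Suppose $j_i$ has been chosen. There are finitely many sets $U$ of pairs $(v,e)$ with $|v|<j_i$. For each such $U$, fix a linear rule that writes the members of $\operatorname{span}\{\psi_u:u\in U\}$ as combinations $\sum_{u\in U}c_u\psi_u$.

By (2), we can take $j_i'\ge j_i$ so large that $\sum_u|c_u|\le\iota$ whenever one of these rules is applied to a functional $\psi_{v,e}$ with $|v|\ge j'_i$. Then take $j_{i+1}>j_i'$ with $\eta j_{i+1}\ge|\mathbf A|j_i'$.

Each such representation $\psi_{v,e}=\sum_uc_u\psi_u$, with $0\le i\le\nu$ and $j_i'\le|v|<j_{i+1}$, defines a functional
$$\frac{\gamma^J}{6H}\Big(\varphi_{v,e}-\sum_uc_u\varphi_u\Big).\tag{8}$$
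Let $\mathcal F$ consist of those that are nonzero.

*Reduction to a single word.* Fix a plausible word of length $L$, with prefixes $w_t$. At each state, choose one action that is plausible after $w_t$, and compare every other plausible action with it. These comparisons form a star $E_t$, and $|g_{w_t,e}(R,0)|\le b_t$ for $e\in E_t$. There are at most $2^{|E_t|}$ plausible next policies.

If we generate a word by repeatedly choosing a plausible next policy uniformly at random, our word has probability at least $2^{-\sum_t|E_t|}$. These probabilities sum to one. It therefore suffices to prove, for every plausible word, that
$$\sum_{t<L}|E_t|\ \le\ \eta L+|\mathbf A|J+\sum_{t<L}k_{\min(t,m)}(R).\tag{9}$$

*One block.* Suppose $t_0+J\le L$. Put $V^*=F_{w_{t_0}}(R,0)$, and let $v_j$ consist of the $j$ policies following $w_{t_0}$. Then $g_{w_{t_0+j},e}(R,0)=g_{v_j,e}(R,V^*)$. Define
$$U_i=\{(v_j,e):j<j_i,\ e\in E_{t_0+j}\}\qquad(0\le i\le\nu+1).$$
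The spaces $\operatorname{span}\{\psi_u:u\in U_i\}$ are nested and have dimension at most $\nu$. Hence the spaces for $i$ and $i+1$ coincide for some $i\le\nu$.

Let $j_i'\le j<j_{i+1}$. For each $e\in E_{t_0+j}$, the functional $\psi_{v_j,e}$ has a representation over $U_i$. Let $\ell_e$ be the corresponding functional (8). The terms in $V^*$ cancel, so
$$|\ell_e(R)|=\frac{\gamma^J}{6H}\Big|g_{v_j,e}(R,V^*)-\sum_uc_ug_u(R,V^*)\Big|\le\frac{\gamma^J}{6H}\,2b_{t_0}\le\gamma^{\min(t_0+j,m)}.$$
These functionals are linearly independent. Indeed, Lemma 2 and (2) give
$$\frac{6H}{\gamma^J}\Big\|\sum_ey_e\ell_e\Big\|\ \ge\ \big(1-\xi-2H|\mathbf A|\iota\big)\max_e|y_e|=\frac{1-\xi}2\max_e|y_e| .$$
Thus $|E_{t_0+j}|\le k_{\min(t_0+j,m)}(R)$. The offsets $j<j_i'$ contribute at most $|\mathbf A|j_i'\le\eta j_{i+1}$ to the left side of (9).

Start with $t_0=0$, remove this block of length $j_{i+1}$, and repeat. Fewer than $J$ steps remain at the end, and they contribute at most $|\mathbf A|J$. This proves (9). ∎

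Call $L\ge1$ **decisive** for $R$ if $|g_{w,e}(R,V)|>2H^2\gamma^L$ for every $V\in\mathcal V$, every itinerary $w$ of length $L$ generated from $V$, and every comparison $e$. Let $\Lambda$ be the least decisive length.

**Lemma 8** *There are $C,c_0>0$ such that $\Pr(\Lambda>L)\le C2^{-c_0L}$ for all $L$.*

**Proof:** Use Lemma 7 with $\eta=\alpha^*/4$, and put $m=\lfloor\alpha^*L/(4(d+\alpha^*))\rfloor$. Partition $[0,1]^d$ into equal cubes with side between $\gamma^m/2$ and $\gamma^m$. The set where $k_m>0$ lies in $|\mathcal F|$ slabs, of total volume at most $C\gamma^m$. Discard the cubes contained in this set.

Each remaining cube contains a point $R$ with $k_m(R)=0$. By (7) and Lemma 7, all points of that cube together have at most $C2^{\alpha^*L/4+dm}$ itineraries of length $L$. If $L$ is not decisive for a point $R'$ of the cube, then (2) gives $|\varphi_{w,e}(R')|\le3H^2\gamma^L$ for one of these words $w$ and some $e$.

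By Lemma 2, $\varphi_{w,e}$ has a coefficient of size at least $(1-\xi)/d$. Each such inequality therefore holds on at most a fraction $C\gamma^{L-m}$ of the cube. Summing,
$$\Pr(\Lambda>L)\ \le\ C\gamma^m+C2^{\alpha^*L/4+dm}\gamma^{L-m}\ \le\ C\gamma^m+C2^{-\alpha^*L/2}.$$
Both terms decay exponentially in $L$. ∎

**Lemma 9** *Suppose that $\Lambda<\infty$ and that value iteration uses deterministic policies. If $R$ has $I$ itineraries of length $\Lambda$, then GetCycle returns a cyclic equilibrium for every $T\ge2(\Lambda+I)$.*

**Proof:** For $t\ge\Lambda$, every gap computed from $V^t$ exceeds $2H^2\gamma^\Lambda$ in absolute value. Hence any value function within $H^2\gamma^\Lambda$ of $V^t$ has the same maximizing policy $\pi^{t+1}$.

There are times $\Lambda\le t<t'\le\Lambda+I$ at which the last $\Lambda$ policies agree. Then $\|V^t-V^{t'}\|\le H\gamma^\Lambda$, so the next policies agree too. By induction, $\|V^{t+j}-V^{t'+j}\|\le H\gamma^\Lambda$ for all $j\ge0$. The length $k$ chosen by GetCycle therefore satisfies $\|V^T-V^{T-k}\|\le H\gamma^\Lambda$. It also satisfies $T-k\ge\Lambda$.

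Let $w=\pi^{T-k+1}\cdots\pi^T$. The fixed point of the $\gamma^k$-contraction $F_w(R,\cdot)$ is within $H\gamma^\Lambda/(1-\gamma^k)\le H^2\gamma^\Lambda$ of $V^{T-k}$. Its images under the prefixes of $w$ are the values of the returned cycle. Each is within $H^2\gamma^\Lambda$ of the corresponding iterate, so every action of the cycle is maximizing. ∎

**Proof (of Theorem 3):** Choose $\alpha<\alpha'<\alpha^*$, and let $q$ be the Hölder conjugate of $\alpha'/\alpha$. Choose $\eta>0$ with $q\alpha\eta<c_0$, where $c_0$ comes from Lemma 8. Apply Lemma 7 with this $\eta$, and put $X=\sum_{j\ge0}k_j(R)$. Taking $m=\infty$ in (7) and using Lemmas 1, 8 and 9, we have almost surely
$$\tau_0\ \le\ 2\Lambda+C2^{\eta\Lambda+X}.\tag{10}$$

We claim that $\mathbf E\,2^{\alpha'X}<\infty$. Scan $\mathcal F$ in increasing order of $|\ell(R)|$, and keep each functional that is independent of those already kept. The resulting basis $\ell_1,\dots,\ell_r$ satisfies $k_j(R)=\#\{i:|\ell_i(R)|\le\gamma^j\}$ for every $j$. Therefore
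$$2^{\alpha'X}\ \le\ C\prod_{i=1}^r\max\big(1,|\ell_i(R)|^{-\alpha'/\alpha^*}\big).$$
For any fixed basis, $(\ell_1(R),\dots,\ell_r(R))$ has a bounded density with bounded support. The product is thus integrable, because $\alpha'/\alpha^*<1$. Summing over the finitely many bases contained in $\mathcal F$ proves the claim.

By Lemma 8, all moments of $\Lambda$ are finite, and $\mathbf E\,2^{q\alpha\eta\Lambda}<\infty$. Hölder's inequality gives
$$\mathbf E\,2^{\alpha(\eta\Lambda+X)}\ \le\ \big(\mathbf E\,2^{q\alpha\eta\Lambda}\big)^{1/q}\big(\mathbf E\,2^{\alpha'X}\big)^{\alpha/\alpha'}<\infty .$$
Together with (10), this shows that $\mathbf E\,\tau_0^\alpha<\infty$. ∎
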